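# A Tight Lower Bound under ETH for Approximating the Gain in a Problem of Partitioning a Sequence into Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite sequence of Euclidean points is to be divided into $L$ successive clusters of total cardinality $M$, with bounded gaps between the selected indices, and one more cluster centered at the origin. The dimension is part of the input. Kel'manov, Mikhailova, Khamidullin, and Khandeev approximated the residual sum of squares within factor 2. We determine how far such a guarantee extends to the *gain*, the part of the sum of squares that the clusters explain. For every positive integer $t$ we give an algorithm that runs in $|I|^{O(t)}$ time on inputs of length $|I|$, keeps the factor 2, and approximates the gain within $O(1+\sqrt{M/(Lt)})$. The main result is a matching lower bound. Under the Exponential Time Hypothesis (ETH), there is a constant $c>0$ such that no deterministic $O(|I|^t)$-time algorithm approximates the gain within $c\sqrt{M/(Lt)}$. This holds for every $L$, every sufficiently large integer $M/L$, and every positive integer $t\le (M/L)^{1/4}$.

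**Keywords:** Clustering · Sequence · Explained sum of squares · Hardness of approximation · Exponential Time Hypothesis

## 1 Introduction

This paper deals with the sequence partitioning problem of Kel'manov, Mikhailova, Khamidullin, and Khandeev [1]. We aim to find what share of the optimal explained sum of squares an efficient algorithm can guarantee.

The question comes from the algorithm of [1]. That algorithm works by maximizing an explained sum of squares, but its factor 2 refers to the residual. When the active states of the observed object are rare and the measurements are noisy, every feasible partition meets this factor. A guarantee for the explained part would remain informative in that case.

Assuming ETH, we find the best such guarantee up to a constant factor. It is governed by the mean cluster size $M/L$ and by the degree of the polynomial that bounds the running time.

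## 2 Problem Formulation, Complexity Assumption, and Related Problems

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product, and $|I|$ for the bit length of the input. Logarithms are binary.

*Problem 1* [1]. The input consists of rational points $y_1,\dots,y_N\in\mathbb R^q$ and positive integers $L$, $M$, and $T_{\min}\le T_{\max}\le N$. Choose indices $n_1<\dots<n_M$ from $\{1,\dots,N\}$ with

$$T_{\min}\le n_m-n_{m-1}\le T_{\max},\qquad m=2,\dots,M, \tag{1}$$

and cut their list $\mathcal M$ into nonempty consecutive parts $\mathcal M_1,\dots,\mathcal M_L$ so as to minimize

$$F=\sum_{l=1}^L\sum_{j\in\mathcal M_l}\|y_j-\bar y(\mathcal M_l)\|^2+\sum_{j\notin\mathcal M}\|y_j\|^2 ,$$

where $\bar y(\mathcal M_l)$ is the mean of the points indexed by $\mathcal M_l$.

We consider only feasible inputs and put $\mu=M/L$. Let $s(C)=\sum_{j\in C}y_j$. Expanding the squares gives

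$$F=E-H,\qquad E=\sum_{j=1}^N\|y_j\|^2,\qquad H=\sum_{l=1}^L\frac{\|s(\mathcal M_l)\|^2}{|\mathcal M_l|}.$$

We call $H$ the *gain*. It is the maximum, over the cluster centers, of the function $G$ used in [1]. The same partitions attain the minimum $F^*$ and the maximum $H^*$. An algorithm *approximates the gain within $\rho$* if it always returns a feasible solution with $H\ge H^*/\rho$.

**Proposition 1.** *If $H^*\le E/2$, then every feasible solution has $F\le 2F^*$. This is the case, in particular, if all points have equal norms and $M\le N/2$.*

Indeed, $F\le E\le 2(E-H^*)$, and $H\le\sum_{j\in\mathcal M}\|y_j\|^2$.

Cutting a cluster never decreases the gain. For disjoint nonempty $C$ and $C'$, convexity of the squared norm gives

$$\frac{\|s(C\cup C')\|^2}{|C|+|C'|}\le\frac{\|s(C)\|^2}{|C|}+\frac{\|s(C')\|^2}{|C'|}. \tag{2}$$

Below, a *formula* is a CNF formula with at most three literals per clause in which each variable occurs in at most three clauses. By the sparsification lemma [2] and the usual replacement of a variable by a cycle of implications, ETH is equivalent to the following statement.

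**Hypothesis (ETH).** *For some $\delta>0$, no deterministic algorithm decides satisfiability of formulas with $n$ clauses in $O(2^{\delta n})$ time.*

For $L=1$, maximizing the gain means finding an admissible subsequence with the longest sum. It includes the problem of choosing one vector from each of $M$ lists so that the sum is longest. Our hard instances have this form.

## 3 Known and Obtained Results

Problem 1 is strongly NP-hard already for $L=1$ [3]. For $L=1$ there is a polynomial 2-approximation algorithm [4] and, in fixed dimension, a fully polynomial approximation scheme [5]. For general $L$, factor 2 is attained in $O(LN^{L+1}(MN+q))$ time [1]. All these guarantees concern $F$.

The longest sum has been studied for unordered sets of vectors. NP-hardness was shown in [6]. When the subset is unrestricted, Shenmaier [7] proved that the best polynomial-time factor for the squared length is $\pi/2$, unless P = NP.

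For choosing one item from each of $M$ lists with arbitrary 0/1 pairwise rewards, Dinur and Manurangsi [8] proved ETH-hardness of the factor $M^{1-o(1)}$. Our rewards are scalar products, and the threshold turns out to be different. We know of no published bounds that determine the approximability of the gain in Problem 1.

Our main result is that, under ETH, time $O(|I|^t)$ does not suffice to approximate the gain within $c\sqrt{\mu/t}$ when $\mu$ is a large integer and $1\le t\le\mu^{1/4}$ (Theorem 1). Conversely, factor $2+72\sqrt{\mu/t}$ is attained in $|I|^{O(t)}$ time, together with $F\le2F^*$ (Theorem 2). The exponent of this running time does not depend on $L$.

The reduction borrows several tools.

- The comparison of polynomials on hyperplanes is due to Raz and Safra [9]. Minzer and Zheng [10] obtained the optimal dependence on the field size for a test of this kind.
- Vector-valued encodings of a formula were used under ETH by Guruswami et al. [11].
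- Lemma 2 is a version of the reverse multiplication-friendly embeddings of [12, 13].
- The graph argument in Lemma 6 follows Gyárfás, Hubenko, and Solymosi [14].

A direct use of polynomial encodings loses a factor $\sqrt{\log\mu}$, because each bit is stored as an element of a large field. We avoid this loss by keeping the encoding over the field of four elements. Its restriction to one hyperplane then determines its restrictions to all conjugate hyperplanes, and a single point of the sequence represents all of them.

## 4 Fundamentals of Reduction

The reduction relies on an auxiliary algebraic problem, an encoding of its solutions by polynomials, and an estimate for sums of vectors that represent pieces of this encoding.

Fix integers $\mu\ge2$ and $\nu\ge1$ and a power of two $\kappa\ge2$. Put

$$k=\kappa^{10},\qquad d=290\kappa,\qquad p=4^\nu ,$$

and assume that

$$d\mu\nu\le p^2,\qquad p\ge(16d\nu)^2. \tag{3}$$

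Let $\mathbb K\subset\mathbb F$ be the fields with $4$ and $p$ elements. The map $\sigma(\xi)=\xi^4$ is an automorphism of $\mathbb F$ of order $\nu$ that fixes $\mathbb K$. It acts on vectors coordinatewise.

Degree always means total degree. By the Schwartz–Zippel lemma, a nonzero polynomial of degree at most $e$ has at most $ep^{m-1}$ zeros in $\mathbb F^m$. Hence polynomials of degree below $p$ on a linear space can be identified with the functions they define.

*Problem 2.* The input consists of an integer $b$ and maps $P_{ie},Q_{ie}:\mathbb F\times(\mathbb F^b)^k\to\mathbb F^b$, $i,e=1,\dots,k$, whose components are cubic forms with coefficients in $\mathbb K$. Find vectors $W_{ij}\in\mathbb F^b$, $i,j=1,\dots,k$, such that for all $i,j,e$

$$P_{ie}(1,W_{i1},\dots,W_{ik})=0,\qquad Q_{je}(1,W_{1j},\dots,W_{kj})=0 .$$

**Lemma 1.** *A formula with $n\ge k^2$ clauses can be transformed in polynomial time into an instance of Problem 2 with $k^2b\le400n$. If the formula is satisfiable, the instance has a solution with entries 0 and 1. Otherwise it has no solution over $\mathbb F$.*

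*Proof.* Let $n_0=\lceil\sqrt n\rceil$. Divide the clauses into at most $n_0$ groups of at most $n_0$ clauses. Each variable shares a group with fewer than $9n_0$ other variables. So we can greedily color the variables with $9n_0$ colors in such a way that the variables within a group have distinct colors.

Put $b_0=\lceil9n_0/k\rceil$ and $b=b_0^2$. Then $9n_0\le kb_0\le10n_0\le20\sqrt n$. Take a $kb_0\times kb_0$ table of unknowns. The entry in row $i$ and column $j$ stands for the variable of color $j$ in group $i$, if there is one.

For each clause, take the product of the factors $w-1$ for its positive literals and $w$ for its negative literals, where $w$ is the corresponding entry in the row of its group. Require this product to vanish. In each column, require successive entries that stand for the same variable to be equal.

A satisfying assignment gives a 0/1 solution. Conversely, from a solution over $\mathbb F$ we get a satisfying assignment by making a variable true exactly when its entries equal 1.

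Cut the table into $b_0\times b_0$ blocks $W_{ij}$. Each row of blocks carries at most $kb$ clause equations, and each column of blocks carries at most $kb$ equalities. Pad these lists with zero equations, homogenize to degree three with one extra variable, and arrange each list into $k$ vectors of length $b$. $\square$

For the next lemma we use the Riemann–Roch theorem and two published facts.

- For every power of two $\kappa\ge2$ there is a function field with full constant field $\mathbb K$, genus at most $\kappa$, and at least $\kappa$ places of degree one [15].
- A function field of genus $\gamma$ over a finite field has a place of every degree at least $4\gamma+3$ [16, Corollary 5.2.10].

From now on $x$ and $x'$ are tuples of ten variables.

**Lemma 2.** *There are polynomials $\varphi_1,\dots,\varphi_k\in\mathbb K[x]$ of degree at most $d$ and linear functionals $\psi_1,\dots,\psi_k$ on $\mathbb K[x]$ such that*

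$$\psi_i(\varphi_{i_1}\varphi_{i_2}\varphi_{i_3}\varphi_{i_4})=\begin{cases}1,& i_1=i_2=i_3=i_4=i,\\0,&\text{otherwise.}\end{cases} \tag{4}$$

*Proof.* In the function field above, take distinct places $\mathfrak p_1,\dots,\mathfrak p_\kappa$ of degree one, a place $\mathfrak g$ of degree $7\kappa$, and a place $\mathfrak q$ of degree $29\kappa$. The divisor $\mathfrak g-\sum_i\mathfrak p_i$ has degree $6\kappa>2\gamma-2$. By Riemann–Roch, the space $\mathcal L(\mathfrak g)$ therefore contains functions $\eta_1,\dots,\eta_\kappa$ such that $\eta_i$ equals 1 at $\mathfrak p_i$ and 0 at the other $\mathfrak p_j$.

Identify the residue field of $\mathfrak q$ with $\mathbb K[X]/(\pi)$, where $\deg\pi=29\kappa$. Let $\theta_i\in\mathbb K[X]$ be the representative of $\eta_i(\mathfrak q)$ of degree below $29\kappa$.

Since $\deg(4\mathfrak g-\mathfrak q)<0$, evaluation at $\mathfrak q$ is injective on $\mathcal L(4\mathfrak g)$ and has a linear left inverse. Define the $i$-th functional on $\mathbb K[X]$ by reducing modulo $\pi$, applying this left inverse, and evaluating at $\mathfrak p_i$. It sends $\theta_{i_1}\theta_{i_2}\theta_{i_3}\theta_{i_4}$ to $(\eta_{i_1}\eta_{i_2}\eta_{i_3}\eta_{i_4})(\mathfrak p_i)$. This proves (4) for $\kappa$ polynomials in one variable.

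Finally, let the $\varphi_i$ be the $\kappa^{10}$ products of ten polynomials $\theta_j$, one in each variable. Let the $\psi_i$ be the corresponding tensor products of functionals. $\square$

Extend the $\psi_i$ linearly to $\mathbb F[x]$ and apply them to vectors componentwise. By (4), the functionals $u\mapsto\psi_i(\varphi_i^3u)$ are dual to the $\varphi_i$. Thus the $\varphi_i$ are linearly independent over $\mathbb F$.

Put $\varphi_0=\varphi_1+\dots+\varphi_k$. Let $\chi_1,\dots,\chi_{k'}\in\mathbb K[x]$ be a basis of the polynomials of degree at most $4d$ annihilated by all the $\psi_i$. It remains a basis over $\mathbb F$, and $k'\le(4d+1)^{10}=O(k)$.

An *encoding* is a tuple $\Lambda=(f_j,g_i,R_h,S_h)$, where $i,j\le k$ and $h\le k'$, of polynomial maps $\mathbb F^{10}\to\mathbb F^b$ of degree at most $d$. We view it as one map $\mathbb F^{10}\to\mathbb F^r$, with $r=2(k+k')b$. Put

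$$U_e=\sum_{i=1}^k\varphi_i\,P_{ie}(\varphi_0,f_1,\dots,f_k),\qquad V_e=\sum_{j=1}^k\varphi_j\,Q_{je}(\varphi_0,g_1,\dots,g_k),$$

and consider the equations

$$\begin{aligned}
\sum_{j=1}^k\varphi_j(x')f_j(x)&=\sum_{i=1}^k\varphi_i(x)g_i(x'),\\
\sum_{e=1}^k\varphi_e(x')U_e(x)&=\sum_{h=1}^{k'}\chi_h(x)R_h(x'),\\
\sum_{e=1}^k\varphi_e(x')V_e(x)&=\sum_{h=1}^{k'}\chi_h(x)S_h(x').
\end{aligned} \tag{5}$$

These are polynomial relations, with coefficients in $\mathbb K$, among $x$, $x'$, $\Lambda(x)$, and $\Lambda(x')$. For any encoding, both sides have degree at most $5d$ in $(x,x')$.

**Lemma 3.** *If Problem 2 has a 0/1 solution, then some encoding with coefficients in $\mathbb K$ satisfies (5) identically. If any encoding satisfies (5) identically, then Problem 2 has a solution over $\mathbb F$.*

*Proof.* Since the $\varphi_i$ are linearly independent, the first identity holds exactly when

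$$f_j=\sum_i\varphi_iW_{ij},\qquad g_i=\sum_j\varphi_jW_{ij}$$

for some vectors $W_{ij}\in\mathbb F^b$. In this case, expanding the cubic forms and using (4) gives

$$\psi_i(U_e)=P_{ie}(1,W_{i1},\dots,W_{ik}),\qquad \psi_j(V_e)=Q_{je}(1,W_{1j},\dots,W_{kj}).$$

Hence $W$ solves Problem 2 exactly when all components of all $U_e$ and $V_e$ lie in the span of the $\chi_h$.

The last two identities of (5) imply this condition, as one sees by applying the functionals dual to the $\varphi_e$ in the variable $x'$. This proves the second statement.

For a 0/1 solution $W$, define $f_j$ and $g_i$ as above. Write $U_e=\sum_h\chi_hc_{he}$ with $c_{he}\in\mathbb K^b$, and put $R_h=\sum_e\varphi_ec_{he}$. Define $S_h$ from the $V_e$ in the same way. Then (5) holds. $\square$

Next we choose hyperplanes on which to inspect an encoding. Index the ten coordinates of $x$ by the pairs $(i,j)$ of nonnegative integers with $i+j\le3$. For $a=(\alpha,\beta)\in\mathbb F^2$ put

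$$\ell_a(x)=\sum_{i+j\le3}\alpha^i\beta^jx_{ij},\qquad \Pi_a=\{x\in\mathbb F^{10}\mid \ell_a(x)=0\}.$$

Clearly $\sigma\Pi_a=\Pi_{\sigma a}$. The forms $\ell_a$ of any four distinct points are linearly independent. Indeed, a product of three affine functions on $\mathbb F^2$ can be chosen to vanish at any three of the points and not at the fourth.

A *curve* will mean the zero set in $\mathbb F^2$ of a nonzero polynomial of degree at most $15d$.

**Lemma 4.** *Let $\Psi(x,x')$ be a nonzero polynomial of degree at most $5d$. Then the points $a$ for which $\Psi$ vanishes on $\Pi_a\times\Pi_a$ all lie on one curve.*

*Proof.* Treat $\alpha$ and $\beta$ as variables. Substitute $x_{00}=-\sum_{(i,j)\ne(0,0)}\alpha^i\beta^jx_{ij}$ into $\Psi$, and do the same for $x'_{00}$. Call the result $\widetilde\Psi$.

Work over the field of rational functions in the other 18 coordinates. The two substituted polynomials in $\alpha,\beta$ have no constant term. Their linear parts are independent, since $x_{10}x'_{01}-x_{01}x'_{10}\ne0$. So the lowest homogeneous part of $\Psi$ in $(x_{00},x'_{00})$ turns, by an invertible linear substitution, into the lowest part of $\widetilde\Psi$ in $(\alpha,\beta)$. Thus $\widetilde\Psi\ne0$.

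As a polynomial in the 18 coordinates, $\widetilde\Psi$ has degree at most $5d<p$. It has a nonzero coefficient $\Gamma(\alpha,\beta)$ of degree at most $15d$. If $\Psi$ vanishes on $\Pi_a\times\Pi_a$, then $\widetilde\Psi(a,\cdot)$ vanishes on $\mathbb F^{18}$, and therefore $\Gamma(a)=0$. $\square$

**Lemma 5.** *There is a set $A\subset\mathbb F^2$ that consists of $\mu$ orbits of $\sigma$, each of size $\nu$, and meets every curve in fewer than $90p$ points.*

*Proof.* At most $\sum_{1\le j\le\nu/2}16^j\le2p$ points have orbits of size below $\nu$. So there are at least $p^2/(2\nu)\ge\mu$ orbits of size $\nu$. Form $\mu$ disjoint groups of at least $p^2/(4\mu\nu)$ such orbits. Choose one orbit from each group, uniformly and independently, and let $A$ be their union.

A curve $Z$ has at most $15dp$ points, so (3) gives $\mathbf E|A\cap Z|\le60p$. The quantity $X=|A\cap Z|/\nu$ is a sum of independent variables with values in $[0,1]$. Since $2^\xi\le1+\xi$ on $[0,1]$,

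$$\mathbf E\,2^X\le \exp(60p/\nu)\le2^{87p/\nu}.$$

By Markov's inequality, $|A\cap Z|\ge90p$ has probability at most $2^{-3p/\nu}$. By (3), the number of curves is at most $p^{(16d)^2}\le2^{2p/\nu}$. The union bound finishes the proof. $\square$

Fix such a set $A$. A *label at $a\in A$* is a polynomial map $\lambda:\Pi_a\to\mathbb F^r$ of degree at most $d$ that satisfies (5), in place of $\Lambda$, for all $x,x'\in\Pi_a$. Labels at distinct points $a$ and $a'$ are *consistent* if they coincide on $\Pi_a\cap\Pi_{a'}$.

Let $q=p^{10+r}$, and index the coordinates of $\mathbb R^q$ by $\mathbb F^{10}\times\mathbb F^r$. Let $v(\lambda)\in\{0,1\}^q$ be the indicator vector of the graph of $\lambda$. The scalar product of two such vectors counts the points where the labels agree. For labels at distinct points we thus have

$$\|v(\lambda)\|^2=p^9,\qquad
\langle v(\lambda),v(\lambda')\rangle\ \begin{cases}=p^8&\text{if they are consistent,}\\ \le dp^7&\text{otherwise.}\end{cases} \tag{6}$$

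**Lemma 6.** *Suppose that Problem 2 has no solution over $\mathbb F$. Then any labels $\lambda_1,\dots,\lambda_m$ at distinct points $a_1,\dots,a_m$ of $A$ satisfy*

$$\|v(\lambda_1)+\dots+v(\lambda_m)\|^2\le184\,mp^9 .$$

*Proof.* Join consistent labels by edges. The resulting graph has $m\le\mu\nu\le p^2/d$ vertices. We establish three properties of it.

(a) *Two nonadjacent vertices have at most $d$ common neighbors.* Let $\lambda_1$ and $\lambda_2$ be nonadjacent. Some component of $\lambda_1-\lambda_2$ is a nonzero polynomial on $\Pi_{a_1}\cap\Pi_{a_2}$. If $\lambda_i$ is a common neighbor, this polynomial vanishes wherever $\ell_{a_i}$ does, so it is divisible by the restriction of $\ell_{a_i}$. These restrictions are nonzero and pairwise nonproportional, since any four forms are independent. Hence there are at most $d$ of them.

(b) *Every clique has fewer than $90p$ vertices.* We first show that the labels $\lambda_1,\lambda_2,\dots$ of a clique are restrictions of one encoding. Suppose that an encoding $\Lambda$ extends $\lambda_1,\dots,\lambda_j$. On $\Pi_{a_{j+1}}$, the map $\lambda_{j+1}-\Lambda$ vanishes on the $j$ distinct hyperplanes cut out by $\ell_{a_1},\dots,\ell_{a_j}$. It therefore equals $\ell_{a_1}\cdots\ell_{a_j}\Theta$, where $\Theta$ is zero or has degree at most $d-j$. Extend $\Theta$ to $\mathbb F^{10}$ without raising its degree, and add $\ell_{a_1}\cdots\ell_{a_j}\Theta$ to $\Lambda$. The new encoding extends $\lambda_1,\dots,\lambda_{j+1}$.

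By Lemma 3, the final encoding violates some scalar identity in (5). The difference of its two sides is a nonzero polynomial of degree at most $5d$. By the definition of a label, it vanishes on $\Pi_{a_i}\times\Pi_{a_i}$ for every member of the clique. Lemmas 4 and 5 now give (b).

(c) *Some vertex has degree below $91p$.* Suppose otherwise. Given an independent set, call a neighbor of one of its members *private* if it is adjacent to no other member. If the set has at most $\lfloor p/d\rfloor+1$ members, then by (a) each of them has at least $90p$ private neighbors.

An independent set of size $\lfloor p/d\rfloor+1$ would thus require more than $p^2/d$ vertices. So a maximum independent set is smaller than this. The private neighbors of any one of its members form a clique, since two nonadjacent ones could replace that member. This contradicts (b).

Property (c) holds for every nonempty subfamily of the labels. Deleting vertices one at a time shows that the graph has at most $91pm$ edges. By (6), the squared norm of the sum is at most

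$$mp^9+182pm\cdot p^8+m\cdot\frac{p^2}{d}\cdot dp^7=184\,mp^9 .\qquad\square$$

## 5 Lower Bound

The sequence will contain one block of points for each orbit in $A$. The constraint (1) will prevent the choice of two points from the same block.

If $\lambda$ is a label at $a$, then $\lambda^{(j)}=\sigma^j\circ\lambda\circ\sigma^{-j}$ is a label at $\sigma^ja$. Indeed, this operation applies $\sigma^j$ to the coefficients of a polynomial representing $\lambda$, and the relations (5) have coefficients in $\mathbb K$. Put

$$w(\lambda)=\sum_{j=0}^{\nu-1}v(\lambda^{(j)}).$$

The numbers $\mu,\nu,\kappa,L$ are constants of the reduction. The set $A$ and the polynomials $\varphi_i,\chi_h$ depend only on these constants and are built into it.

*Reduction $\mathcal R$.*

*Input:* a formula with $n\ge k^2$ clauses.

**Step 1.** Construct the instance of Problem 2 from Lemma 1. Put $B=p^{r\binom{d+9}{9}}$.

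**Step 2.** For each of the $\mu$ orbits in $A$, fix a representative $a$ and list all $B$ polynomial maps $\lambda:\Pi_a\to\mathbb F^r$ of degree at most $d$. Write down $w(\lambda)$ if $\lambda$ is a label, and the zero vector otherwise. This gives a *block* of $B$ points.

**Step 3.** Concatenate the $\mu$ blocks, placing $B$ zero vectors after each. Concatenate $L$ copies of the result.

*Output:* this sequence and the numbers $L$, $M=L\mu$, $T_{\min}=B$, $T_{\max}=3B$.

*Remark 1.* Lemma 1 gives $r=O(n/k)$, and hence $r\binom{d+9}{9}=O(n/\kappa)$, with absolute constants. So there is an absolute constant $C_1$ such that building the instance and evaluating $H$ on a given solution take $O(2^{C_1\nu n/\kappa})$ time. The factor hidden in this last bound may depend on $\mu,\nu,\kappa,L$.

**Lemma 7.** *If the formula is satisfiable, then $H^*\ge L\mu\nu^2p^8$. Otherwise $H^*\le368L\nu p^9$.*

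*Proof.* Let the formula be satisfiable. Lemmas 1 and 3 give an encoding $\Lambda$ with coefficients in $\mathbb K$ that satisfies (5). In the block with representative $a$, select $w(\lambda)$, where $\lambda$ is the restriction of $\Lambda$ to $\Pi_a$. Successive selected indices differ by at least $B+1$ and at most $3B-1$. Let the points selected in each copy form one cluster.

Since $\Lambda$ commutes with $\sigma$, each $\lambda^{(j)}$ is again a restriction of $\Lambda$. So the sum of a cluster is the sum of the vectors of $\mu\nu$ pairwise consistent labels. By (6), its squared norm is at least $(\mu\nu)^2p^8$. Each of the $L$ clusters has $\mu$ elements, which gives the first bound.

Now let the formula be unsatisfiable, and take any feasible solution. Cut its clusters at the boundaries between copies. This gives at most $2L-1$ nonempty pieces and, by (2), does not decrease the gain.

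A piece $C$ contains at most one index from each block, because $T_{\min}=B$. Thus $s(C)$ is a sum of at most $\nu|C|$ vectors of labels at distinct points of $A$. Lemmas 1 and 6 give $\|s(C)\|^2/|C|\le184\nu p^9$. Summing over the pieces gives the second bound. $\square$

**Theorem 1.** *Assume ETH. There are constants $c>0$ and $\mu_0$ such that the following holds for all integers $L\ge1$, $\mu\ge\mu_0$, and $1\le t\le\mu^{1/4}$. No deterministic algorithm with running time $O(|I|^t)$ approximates the gain within $c\sqrt{\mu/t}$ on all instances of Problem 1 with $L$ clusters and $M=L\mu$.*

*Proof.* Put $C_2=\max\{2,C_1/\delta\}$. Let $\kappa$ be the least power of two with $\kappa\ge C_2t\log\mu$. Let $p=4^\nu$ be the least power of four with $p^2\ge d\mu\log\mu$. Then

$$d\le580\,C_2\,t\log\mu,\qquad \sqrt\mu\le p\le4\sqrt{d\mu\log\mu}.$$

Since $d=O(\mu^{1/4}\log\mu)$, we have $p\le\mu$ for large $\mu$. Therefore $\frac14\log\mu\le\nu\le\frac12\log\mu$, which gives the first condition in (3). Moreover,

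$$\frac{p}{(d\nu)^2}\ge\frac{\sqrt\mu}{(d\log\mu)^{3/2}}=\Omega\!\left(\frac{\mu^{1/8}}{\log^3\mu}\right).$$

So the second condition also holds once $\mu\ge\mu_0$, where $\mu_0$ depends only on $\delta$.

The ratio of the two bounds in Lemma 7 is

$$\frac{\mu\nu}{368p}\ge\frac1{5888}\sqrt{\frac{\mu\log\mu}{d}}>c\sqrt{\frac\mu t},\qquad\text{where } c=\frac1{6000\sqrt{580\,C_2}} .$$

Suppose that an algorithm as in the statement exists, and apply it to the output of Reduction $\mathcal R$. The gain of its solution exceeds $368L\nu p^9$ exactly when the formula is satisfiable. By Remark 1, the whole procedure takes $O(2^{C_1t\nu n/\kappa})$ time. Since $C_1t\nu/\kappa\le\delta$, this contradicts ETH. $\square$

*Remark 2.* The hard instances have integer coordinates between $0$ and $\log\mu$. The proof works for any $T_{\max}$ from $3T_{\min}$ to $N$, so the lower bound on the gaps suffices for hardness.

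*Remark 3.* Let $F_{\max}$ be the worst feasible value of $F$. For $\rho\ge1$, the inequality $F_{\max}-F\ge(F_{\max}-F^*)/\rho$ implies $H\ge H^*/\rho$, because $F_{\max}\le E$. So Theorem 1 also bounds the differential approximability of the original objective $F$.

## 6 Approximation Algorithm

As in [1], we enumerate trial vectors and solve a linear problem for each of them by dynamic programming. We use a larger set of trial vectors. We also treat each possible cluster separately and assemble the clusters afterwards.

A *chain* is a nonempty increasing list of at most $M$ indices whose successive differences lie in $[T_{\min},T_{\max}]$. Its *type* $\tau=(i,j,m)$ records its first index, last index, and cardinality. We consider only types of existing chains, that is, those with $(m-1)T_{\min}\le j-i\le(m-1)T_{\max}$. For each type fix a *reference chain*, and denote its sum by $s_\tau$.

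A *split* of $\tau=(i,j,m)$ is a pair of types $\tau'=(i,j',m')$ and $\tau''=(i',j,m-m')$ with $T_{\min}\le i'-j'\le T_{\max}$. Its *vector* is $z=s_{\tau'}+s_{\tau''}-s_\tau$. There are at most $N^3$ types and $N^6$ splits. Put $D(\tau)=0$ if $m=1$, and otherwise

$$D(\tau)=\max_{\text{splits of }\tau}\ \max\{\|z\|^2,\ D(\tau')+D(\tau'')\}. \tag{7}$$

**Lemma 8.** *Let $\tau=(i,j,m)$ be a type.*

(1) *A chain $C$ of type $\tau$ with $\|s(C)\|^2\ge D(\tau)/4$ can be found in polynomial time.*

(2) *For every chain $C$ of type $\tau$, the vector $s(C)-s_\tau$ is a sum of split vectors whose norms add up to at most $\frac72\sqrt{mD(\tau)}$.*

*Proof.* (1) Tracing back (7) cuts $\tau$ into consecutive types. Each of them is a single index or comes with a split, and the vectors $z_h$ of these splits satisfy $\sum_h\|z_h\|^2=D(\tau)$. For each type with a split, we may use either its reference chain or the two reference chains of the split.

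The resulting chains have type $\tau$, and their sums are $z_0+\frac12\sum_h\pm z_h$ for a fixed vector $z_0$. Choose the signs in turn so that each new term has a nonnegative scalar product with the current sum. The final squared norm is at least $D(\tau)/4$.

(2) Halve $C$ recursively, as evenly as possible, down to single indices. The vectors of all the splits used add up to $s(C)-s_\tau$. At depth $h<\lceil\log m\rceil$ there are at most $2^h$ splits. Their squared norms add up to at most $D(\tau)$, by (7) and induction on $h$. By the Cauchy–Schwarz inequality, the sum of all the norms is at most

$$\sum_{0\le h<\lceil\log m\rceil}\sqrt{2^hD(\tau)}\le\frac{\sqrt{2mD(\tau)}}{\sqrt2-1}\le\frac72\sqrt{mD(\tau)} .\qquad\square$$

*Algorithm $\mathcal A$.*

*Input:* an instance of Problem 1 and a positive integer $t$.

**Step 1.** Scale each nonzero reference sum and each nonzero split vector by a power of two so that its norm lies in $[1/2,1]$. Let $\mathcal U$ consist of all sums of $t$ scaled vectors, with repetitions allowed, and of the points $y_1,\dots,y_N$.

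**Step 2.** For each type $\tau$ and each $u\in\mathcal U$, find a chain $C$ of type $\tau$ that maximizes $\langle u,s(C)\rangle$. Use dynamic programming over the last index and the cardinality.

**Step 3.** For each $\tau$, consider the chains from Step 2, the reference chain, and the chain from Lemma 8(1). Keep one with the longest sum, and denote this length by $\omega_\tau$.

**Step 4.** Find types $\tau_l=(i_l,j_l,m_l)$, $l=1,\dots,L$, that maximize $\sum_l\omega_{\tau_l}^2/m_l$ subject to $\sum_lm_l=M$ and $T_{\min}\le i_{l+1}-j_l\le T_{\max}$ for $l<L$. Use dynamic programming over the number of clusters, their total cardinality, and the last index.

*Output:* the chains kept for $\tau_1,\dots,\tau_L$.

By Steps 2 and 3, every chain $C$ of type $\tau$ satisfies

$$\langle u,s(C)\rangle\le\omega_\tau\|u\|,\qquad u\in\mathcal U. \tag{8}$$

The next proof uses Maurey's sampling argument [17].

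**Lemma 9.** *Every chain $C$ of type $\tau=(i,j,m)$ satisfies $\|s(C)\|^2\le(1+16\sqrt{m/t})\,\omega_\tau^2$.*

*Proof.* Let $s=s(C)$, and assume $s\ne0$. We have $\|s_\tau\|\le\omega_\tau$ and $D(\tau)\le4\omega_\tau^2$. By Lemma 8(2), $s$ is a combination of scaled vectors with positive coefficients whose sum $S$ satisfies

$$0<S\le2(\omega_\tau+7\sqrt m\,\omega_\tau)\le16\sqrt m\,\omega_\tau .$$

Draw $t$ of these vectors independently, with probabilities proportional to the coefficients, and let $u\in\mathcal U$ be their sum. Then

$$\mathbf Eu=\frac{ts}{S},\qquad \mathbf E\|u\|^2\le t+\frac{t^2\|s\|^2}{S^2}.$$

Taking expectations in (8) and squaring, we obtain $\|s\|^4\le\omega_\tau^2(S^2/t+\|s\|^2)$. So $\rho=\|s\|^2/\omega_\tau^2$ satisfies $\rho^2\le256m/t+\rho$. Hence $\rho\le1+16\sqrt{m/t}$. $\square$

**Lemma 10.** *In some feasible solution, the clusters of cardinality at most $5\mu$ contribute at least $H^*/2$ to the gain.*

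*Proof.* For $L\le5$ all clusters are this small, so let $L\ge6$. In an optimal solution, either the first or the last $\lceil L/2\rceil$ clusters contribute at least $H^*/2$. Keep these and merge the others into one cluster.

Cut the kept clusters into consecutive pieces of cardinality at most $\lceil4\mu\rceil\le5\mu$. This takes at most $M/(4\mu)=L/4$ cuts, so there are now at most $(L+1)/2+1+L/4\le L$ clusters. Make further cuts until there are exactly $L$. By (2), the pieces of the kept clusters still contribute at least $H^*/2$. $\square$

**Theorem 2.** *Algorithm $\mathcal A$ runs in $|I|^{O(t)}$ time, with $L$ a part of the input. Its solution satisfies*

$$H\ge\frac{H^*}{2+72\sqrt{\mu/t}}\qquad\text{and}\qquad F\le2F^* .$$

*Proof.* We have $|\mathcal U|\le(2N^6)^t+N$, and all steps are polynomial in this bound and $|I|$.

The types of the solution from Lemma 10 are admissible at Step 4. Applying Lemma 9 to its small clusters gives

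$$H\ge\frac{H^*}{2(1+16\sqrt{5\mu/t})},$$

which implies the first bound.

For the second bound we follow [1]. In each optimal cluster $\mathcal M^*_l$, of type $\tau_l$ and cardinality $m_l$, let $u_l$ be a point closest to the mean. Replacing the mean by $u_l$ adds $m_l\|u_l-\bar y(\mathcal M_l^*)\|^2$ to the sum of squared distances in this cluster, and so at most doubles it. Since $u_l\in\mathcal U$, inequality (8) gives

$$2\langle u_l,s(\mathcal M_l^*)\rangle-m_l\|u_l\|^2\le 2\omega_{\tau_l}\|u_l\|-m_l\|u_l\|^2\le\omega_{\tau_l}^2/m_l .$$

Therefore, with $\mathcal M^*=\bigcup_l\mathcal M_l^*$,

$$F\le E-\sum_l\frac{\omega_{\tau_l}^2}{m_l}\le\sum_l\sum_{j\in\mathcal M_l^*}\|y_j-u_l\|^2+\sum_{j\notin\mathcal M^*}\|y_j\|^2\le2F^* .\qquad\square$$

**Corollary 1.** *Assume ETH. There is a constant $t_0$ such that, for all integers $L\ge1$, $\mu\ge\mu_0$, and $t_0\le t\le\mu^{1/4}$, the best factor for the gain attainable in deterministic $O(|I|^t)$ time on instances with $L$ clusters and $M=L\mu$ is $\Theta(\sqrt{\mu/t})$. Moreover, for every fixed $L$ and every function $\phi$, no deterministic algorithm with running time $\phi(M)\,|I|^{O(1)}$ attains a factor $o(\sqrt M)$.*

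For the upper bound, run Algorithm $\mathcal A$ with parameter $\lfloor t/t_0\rfloor$, where $t_0$ is the constant in the exponent of Theorem 2. Both lower bounds follow from Theorem 1, in which $M$ is a constant.

## 7 Conclusion

The factor 2 for the residual can be combined in polynomial time with a factor $O(\sqrt{M/L})$ for the gain. Under ETH this order cannot be lowered. Raising the degree of the running time to $t\le(M/L)^{1/4}$ improves the factor by order $\sqrt t$ and no more.

The lower bound concerns the gain and does not restrict approximation schemes for the ratio $F/F^*$. It also uses a dimension and a value of $T_{\min}$ that grow with the input. It remains open whether the same tradeoff holds for all $t$ up to $M/L$. It would also be of interest to find the best factor for each fixed pair $T_{\min}<T_{\max}$.
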